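# A Local Sanov Theorem for the Periodogram of Spatial Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodogram ordinates are commonly treated as independent exponential variables. We show that, after division by a kernel spectral density estimator, this picture is correct at the level of exponentially small probabilities. Near their limit, averages over all Fourier frequencies satisfy a large deviation principle. The rate is a relative entropy that depends neither on the law of the field nor on the kernel or bandwidth. The fields are linear filters of bounded i.i.d. or weakly interacting Markov random fields. They may be discrete and may be observed with Gaussian noise. With noise, we obtain the exact exponent of the Kolmogorov–Smirnov statistic. The restriction to a neighbourhood of the limit cannot be removed.

## 1 Introduction

Much of frequency domain inference for time series and lattice data rests on one approximation: the periodogram ordinates, divided by the spectral density, are replaced by independent standard exponential variables. Whittle's likelihood, residual goodness-of-fit tests and the frequency domain bootstrap [14, 19] all use it. It is exact for Gaussian white noise. For other fields the ordinates are dependent, and one would like to know how far the approximation can be trusted when all of them are used together.

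Convergence of their empirical distribution goes back to Freedman and Lane [15] and Chen and Hannan [9]; see also [20]. Shao and Wu [25] proved it for nonlinear time series. Ng and Yau [22] proved it for random fields, together with uniform consistency of kernel spectral density estimators. Faÿ and Soulier [12] found the Gaussian fluctuations for i.i.d. data, and [5, 24] give central limit theorems at finitely many frequencies under very weak conditions.

Much less is known about small probabilities. Large and moderate deviation results such as [7, 11] treat statistics that are linear in the periodogram. The closest result on the empirical distribution is due to Bercu and Bryc [3]. By strong approximation, they obtained Sanov's theorem for the first $r$ cosine coefficients of $n$ independent variables when $\log n\ll r\ll n^{1/4}$. They singled out the full set of frequencies as the most interesting case, which their method does not reach. In that case a deviation of the spectrum costs as much as a macroscopic change in the data, so the law of the data could enter the rate.

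In this paper we treat the periodogram at all frequencies. For deviations of small fixed size, we show that the law of the data enters only through linear statistics of the periodogram. We then show that the kernel estimator of [22] removes this dependence exactly. The remaining rate is Sanov's, restricted to laws with mean one. We know of no earlier exact exponent for the empirical distribution of the full periodogram of non-Gaussian data.

The main step is a central limit theorem for one Fourier coefficient under a measure that has been tilted nonlinearly at all other frequencies. Removing one term from the energy is the cavity method [26]. Our proof combines a commutation argument in the spirit of [6, 18] with the idea behind second-order Poincaré inequalities [8]. It closes through an estimate in the Schatten 4-norm, which uses translation invariance. The Poincaré inequality obtained on the way is close to those of [1, 2], and our interpolation follows the Hamilton–Jacobi viewpoint of [17]. The answer agrees with the heuristic of Marinari, Parisi and Ritort [21], who replaced the Fourier matrix by a random unitary matrix in a model of binary sequences. Corollary 4.2 has the form of the expectation consistent approximation of Opper and Winther [23].

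Section 2 fixes notation and Section 3 gives the assumptions. Section 4 states the results on exponential moments. Section 5 states the large deviation results and shows where they stop. All proofs are in Section 6.

## 2 Setting and Preliminary

Fix $d\ge1$. We observe a field $V$ on $T=\prod_{i=1}^d\{1,\dots,n_i\}$, which we also regard as a discrete torus. Put $n=|T|$. All limits are taken as $\min_i n_i\to\infty$. We write $|\cdot|$ for Euclidean or Hilbert norms and $|\cdot|_1$ for the $\ell^1$ norm. Positive constants $C$ and $c_0$ never depend on $T$.

### 2.1 Periodograms and Kernel Estimators

For $k\in T$ let $\lambda_k=(2\pi k_i/n_i)_{i\le d}$ and
$$I(k)=\Big|n^{-1/2}\sum_{t\in T}V(t)e^{-i\lambda_k\cdot t}\Big|^2 .$$
As in [22], let $M=\{k:2k=0\}$, and let $N$ contain one element of each pair $\{k,-k\}$ outside $M$. Thus $|N|\sim n/2$. For weights $(p_l)_{l\in T}$, define the kernel estimator and the Studentized ordinates by
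$$\widehat f_T(\lambda_k)=(2\pi)^{-d}\sum_{l\in T\setminus M}p_{k-l}I(l),\qquad R_k=\frac{I(k)}{(2\pi)^d\widehat f_T(\lambda_k)} .$$
Set $R_k=0$ if the denominator vanishes. Our statistics are
$$S_T(\psi)=\sum_{k\in N}\psi(R_k).$$

### 2.2 Relative Entropy and Balanced Functions

Let $\mathcal E$ be a standard exponential variable, and let $\mathrm{KL}(\rho)$ be the relative entropy of $\rho$ with respect to the law of $\mathcal E$. Let $\mathcal P_1$ be the set of laws on $[0,\infty)$ with mean one. Define
$$\Lambda(\psi)=\min_{a}\log\mathbb E\,e^{\psi(\mathcal E)-a(\mathcal E-1)}=\max_{\rho\in\mathcal P_1}\Big\{\int\psi\,d\rho-\mathrm{KL}(\rho)\Big\}.\tag{2.1}$$
We use this only when $|\psi(y)|\le\varepsilon(1+y)$ with $\varepsilon$ small. The function of $a$ is then uniformly convex near zero and has derivative $O(\varepsilon)$ at zero. So it has a unique minimizer $a(\psi)=O(\varepsilon)$, and the second equality is the Gibbs variational principle.

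We call $\psi$ *balanced* if $a(\psi)=0$. Equivalently, the density proportional to $e^{\psi(y)-y}$ has mean one.

## 3 Assumptions

### 3.1 Assumptions on the random field

Let $\varepsilon_0\in(0,1)$ be the absolute constant of Proposition 6.1.

**Assumption P.1.** Let $\mu$ be any probability measure on $[-1,1]$. The field $X=(X_t)_{t\in\mathbb Z^d}$ has conditional laws
$$\mathbb P(X_t\in da\mid X_s,\ s\ne t)\ \propto\ \exp\Big(a\sum_sJ_sX_{t+s}\Big)\mu(da),$$
where $J$ is even and finitely supported, $J_0=0$, and $\sum_s|J_s|\le\varepsilon_0/4$.

**Assumption P.2.** We have $V(t)=\sum_s\kappa_sX_{t-s}+\sigma\Gamma_t$, where $\sum_s|\kappa_s|<\infty$, $\sigma\ge0$, and $\Gamma$ is standard Gaussian white noise independent of $X$.

**Assumption P.3.** The spectral density $f$ of $V$ is strictly positive.

We also use the *periodic version* of the model. Under $\mathbb P^\circ$, the vector $(X_t)_{t\in T}$ has law proportional to $\exp(\frac12\sum_{s,t\in T}J_{s-t}x_sx_t)\,\mu^{\otimes T}(dx)$, with differences taken on the torus. Put
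$$Z_k=\widehat\kappa_kW_k+\sigma\widehat\Gamma_k,\qquad f_k=\mathbb E^\circ|Z_k|^2,\qquad Y_k=|Z_k|^2/f_k\qquad(k\in N).$$
Here $W_k$ and $\widehat\Gamma_k$ are the unitary discrete Fourier transforms of $X$ and $\Gamma$ on $T$, and $\widehat\kappa_k=\sum_s\kappa_se^{-i\lambda_k\cdot s}$. Without interaction or filtering, $Y_k=I(k)/\operatorname{Var}V(0)$.

Assumption P.1 implies Dobrushin's condition. Hence the law of $X$ is unique and stationary, the periodic laws converge to it locally, and their covariances decay exponentially, uniformly in $T$; see [13] and [16, Chapter 8]. It follows that $f$ is continuous and
$$\max_{k\in N}|f_k-(2\pi)^df(\lambda_k)|\to0.\tag{3.1}$$

### 3.2 Assumptions on the kernel and test functions

**Assumption K.1.** The weights are nonnegative and even, and sum to one. The measures $\sum_lp_l\delta_{\lambda_l}$ converge weakly to $\delta_0$ on $(\mathbb R/2\pi\mathbb Z)^d$.

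**Assumption K.2.** For each coordinate vector $e_i$, we have $\sum_l|p_{l+e_i}-p_l|\to0$.

**Remark 3.1.** Both assumptions hold for the uniform, Epanechnikov and Gaussian kernels, with any bandwidths satisfying $h_i\to0$ and $n_ih_i\to\infty$. Assumption K.2 implies $\max_lp_l\to0$.

For a Borel function $\psi$ on $[0,\infty)$, define
$$\|\psi\|=\begin{cases}|\psi(0)|+\max_{2\le|\alpha|\le9}\ \sup_{z\in\mathbb R^2}\big|\partial^\alpha[\psi(|z|^2)]\big|,&\sigma=0,\\[2pt] \inf_{\theta\in\mathbb R}\big\{|\theta|+\sup_y|\psi(y)-\theta y|\big\},&\sigma>0.\end{cases}$$
In the first case $\psi(|z|^2)$ must be $C^9$. In the second no smoothness is required. In both cases $|\psi(y)|\le C\|\psi\|(1+y)$.

## 4 Exponential Moments of Periodograms

For small $\vartheta\in\mathbb R^N$, let $\mathbb E_\vartheta$ denote expectation under the law proportional to $\exp(\sum_k\vartheta_kY_k)\,d\mathbb P^\circ$. Put $m_k=m_k(\vartheta)=\mathbb E_\vartheta Y_k$, so that $m_k(0)=1$.

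**Theorem 4.1.** Under Assumptions P.1–P.3 there are $\varepsilon,C>0$ such that the following holds for all large $T$. Let $\vartheta,\theta\in[-\varepsilon,\varepsilon]^N$, and let $\varphi_k$, $k\in N$, be balanced functions with $\|\varphi_k\|\le\varepsilon$. Then, with $Y_k'=Y_k/m_k(\vartheta)$,
$$-Cn^{3/4}\le\log\mathbb E_\vartheta\exp\sum_{k\in N}\big\{\varphi_k(Y'_k)+\theta_k(Y'_k-1)\big\}-\sum_{k\in N}\log\mathbb E\,e^{\varphi_k(\mathcal E)}\le C|\theta|^2+Cn^{3/4}.$$

For $\vartheta=\theta=0$, the theorem says that the ordinates factorize under balanced tilts as if they were independent and exponential. The error is $O(n^{3/4})$ in a quantity of order $n$. The functions may vary arbitrarily with the frequency. General tilts reduce to linear ones, as follows.

**Corollary 4.2.** Under Assumptions P.1–P.3 there is $\varepsilon'>0$ such that the following holds for all large $T$. If $\|\varphi_k\|\le\varepsilon'$ for all $k$, there is $\vartheta\in[-C\varepsilon',C\varepsilon']^N$ for which every function $y\mapsto\varphi_k(m_ky)-\vartheta_km_ky$ is balanced, where $m_k=m_k(\vartheta)$. For any such $\vartheta$,
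$$\log\mathbb E^\circ e^{\sum_k\varphi_k(Y_k)}=\log\mathbb E^\circ e^{\sum_k\vartheta_kY_k}+\sum_k\log\mathbb E\,e^{\varphi_k(m_k\mathcal E)-\vartheta_km_k\mathcal E}+O(n^{3/4}).$$

The following fields satisfy the assumptions.

**Example 4.1 (Linear Random Fields).** Take $J=0$ and a summable filter whose transfer function has no zeros. The innovations may have any nondegenerate bounded law, including a skewed or lattice law. Cramér's condition is not needed.

**Example 4.2 (Auto-models).** If $\mu$ has two atoms, Assumption P.1 describes Besag's autologistic model [4] with weak interaction. Binomial $\mu$ gives the auto-binomial model. Assumption P.2 allows these nonlinear fields to be blurred and observed with noise.

## 5 Large Deviations for Studentized Periodograms

The next theorem is our main result.

**Theorem 5.1.** Suppose that Assumptions P.1–P.3, K.1 and K.2 hold.

(a) There is $\varepsilon_*>0$ such that every almost everywhere continuous $\psi$ with $\|\psi\|\le\varepsilon_*$ and $\sup|\psi|\le\varepsilon_*$ satisfies
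$$\frac1{|N|}\log\mathbb E\,e^{S_T(\psi)}\longrightarrow\Lambda(\psi).$$

(b) Let $\boldsymbol\psi=(\psi_1,\dots,\psi_q)$ consist of bounded, almost everywhere continuous functions with $\|\psi_i\|<\infty$. Suppose that $1,y,\psi_1,\dots,\psi_q$ are linearly independent modulo null sets, and put
$$\mathcal I(z)=\inf\Big\{\mathrm{KL}(\rho):\rho\in\mathcal P_1,\ \int\boldsymbol\psi\,d\rho=z\Big\}.$$
There is a neighbourhood of $\mathbb E\boldsymbol\psi(\mathcal E)$ such that, for every Borel subset $B$ of it, all limit points of
$$\frac1{|N|}\log\mathbb P\big(S_T(\boldsymbol\psi)/|N|\in B\big)$$
lie between $-\inf_{\operatorname{int}B}\mathcal I$ and $-\inf_{\overline B}\mathcal I$.

The size of the neighbourhood depends on the field, but the rate does not depend on $\mu$, $J$, $\kappa$, $\sigma$ or the weights. Now consider
$$D_T=\sup_{x\ge0}\Big|\frac1{|N|}\sum_{k\in N}\mathbf 1\{R_k\le x\}-(1-e^{-x})\Big| .$$

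**Corollary 5.2.** Suppose in addition that $\sigma>0$. There is $\delta_0>0$ such that, for $0<\delta<\delta_0$,
$$\frac1{|N|}\log\mathbb P(D_T\ge\delta)\longrightarrow-\inf\Big\{\mathrm{KL}(\rho):\rho\in\mathcal P_1,\ \sup_x\big|\rho[0,x]-1+e^{-x}\big|\ge\delta\Big\}.$$

Gaussian white noise is the case $\kappa=0$. So if the test is calibrated by replacing the $I(k)$ with i.i.d. exponential variables, the logarithms of these exponentially small tail probabilities are correct to relative error $o(1)$.

The next two examples show that some restriction on the size of the deviation, and on the tails of the data, is necessary.

**Example 5.1 (The rate is not universal globally).** Let $V$ consist of independent random signs, and let $n_1$ be even. With probability $2^{-n/2}$ the sample has period $n_1/2$ in the first direction. Then $R_k=0$ whenever $k_1$ is odd. For $\psi(y)=e^{-y/u}$, the event $\{S_T(\psi)\ge|N|/3\}$ therefore has exponent at most $\log2$. However, $\inf_{z\ge1/3}\mathcal I(z)\to\infty$ as $u\to0$.

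**Example 5.2 (Heavy tails).** Let $V$ be i.i.d. and standardized, with $\log\mathbb P(|V(0)|>u)=o(u^2)$. For fixed $L$, with probability $e^{-o(n)}$ one observation $v$ has $|v|\ge L\sqrt n$ and the others have sum of squares at most $2n$. Then $\sum_k|nI(k)/v^2-1|\le Cn/L$. For large $L$ most $R_k$ are close to one, so a macroscopic deviation has exponent zero.

We do not treat the general Bernoulli shifts of [22], or discontinuous test functions when $\sigma=0$.

## 6 Proofs

### 6.1 A central limit theorem under tilting, with lemmas

Let $\Omega=[-1,1]^T$, $u_k(t)=n^{-1/2}e^{-i\lambda_k\cdot t}$ and $W_k(x)=\sum_tu_k(t)x_t$. Identify $\mathbb C$ with $\mathbb R^2$. The vectors $\operatorname{Re}u_k,\operatorname{Im}u_k$, $k\in N\cup M$, are orthogonal and have norm at most one.

Call a probability measure $\nu\propto e^H\mu^{\otimes T}$ *admissible* if
$$H=\sum_{k\in N\cup M}H_k(W_k),$$
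where each $H_k$ is radial and $C^9$, with partial derivatives of orders $2,\dots,9$ bounded by $\varepsilon_0$. Such a measure is translation invariant, so $\mathbb E_\nu W_j=\mathbb E_\nu W_j^2=0$ for $j\in N$.

**Proposition 6.1.** There are absolute constants $\varepsilon_0,\eta,C>0$ such that the following holds for $n\ge36$, admissible $\nu$ and $j\in N$.

(a) We have $C^{-1}(\operatorname{Var}\mu)^2\le\mathbb E_\nu|W_j|^2\le C$. Also $\operatorname{Var}_\nu\sum_{k\in N}\delta_k|W_k|^2\le C|\delta|^2$ for all $\delta\in\mathbb R^N$.

(b) Suppose that $H_j(z)=\theta|z|^2$ with $|\theta|\le\varepsilon_0/4$. Let $\zeta$ be a centred circular Gaussian variable with $\mathbb E|\zeta|^2=\mathbb E_\nu|W_j|^2$. If $\Phi$ and its derivatives up to order three are bounded by $e^{\eta|z|^2}$, then
$$|\mathbb E_\nu\Phi(W_j)-\mathbb E\Phi(\zeta)|\le Cn^{-1/4}.$$

In this subsection $\mathbb E=\mathbb E_\nu$, constants are absolute, and $\varepsilon=\varepsilon_0$ is taken as small as needed. We write $\|\cdot\|_p$ for Schatten norms. We often use that, for $p\ge2$ and orthogonal vectors $e_i$ of norm at most one,
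$$\sum_i|Qe_i|^p\le\|Q\|_p^p.\tag{6.1}$$

**The Gibbs sampler.** Let $x^{r\to c}$ be $x$ with coordinate $r$ replaced by $c$. Let $\nu_r(dc)\propto e^{H(x^{r\to c})}\mu(dc)$ be the conditional law at $r$, with expectation $E_r$ and covariance $\operatorname{Cov}_r$.

For fixed $x$, let $\pi$ be the measure on labels $\gamma=(r,c,c_1,c_2,\dots)$ that is counting measure in $r$ and makes $c,c_1,\dots$ independent with law $\nu_r$. Its mass is $n$. Brackets $\langle\cdot\rangle$ denote the average over $c$ for given $r$. Put
$$D_\gamma F=F(x^{r\to c})-F(x),\qquad LF=\int D_\gamma F\,d\pi .$$
Then $-\mathbb E[G\,LF]=\sum_r\mathbb E\operatorname{Cov}_r(F,G)$.

For $G\in C^2(\Omega)$, the equation $-LF=G-\mathbb EG$ has the $C^2$ solution
$$F=n^{-1}\sum_{m\ge0}(P^mG-\mathbb EG),\qquad P=n^{-1}\sum_rE_r .$$
Indeed, Doeblin's condition gives geometric convergence in the supremum norm. Moreover $\partial_sE_sG=0$, and $\partial_sE_rG=E_r\partial_sG+\operatorname{Cov}_r(G,\partial_sH)$ for $r\neq s$. So $P$ contracts each first or second derivative by the factor $1-1/n$, up to terms of lower order. This gives geometric convergence in $C^2$.

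**Gradients.** Let $\mathcal A$ be the Sobolev space $H^1[-1,1]$ modulo constants, with norm $\|g'\|_{L^2}$, and let $\mathcal H=\mathcal A^T$.

The gradient $\nabla F(x)\in\mathcal H$ has components $a\mapsto F(x^{s\to a})$. The Hessian $\nabla^2F(x)\in\mathcal H\otimes\mathcal H$ has blocks $(a,b)\mapsto F(x^{s\to a,t\to b})$ for $s\ne t$, taken modulo functions of one variable. Its diagonal blocks are zero. We regard it as a self-adjoint operator on $\mathcal H$. Component $s$ of $\nabla F$ does not depend on $x_s$, and block $(s,t)$ of $\nabla^2F$ does not depend on $x_s$ or $x_t$.

To multiply such functions at a given $x$, we use the representatives that vanish at $a=x_s$ and at $b=x_t$. A function of $(a,b)$ then splits into a constant, two one-variable parts and a *mixed part* in $\mathcal A\otimes\mathcal A$. By the one-dimensional Sobolev inequality in each variable, these norms dominate the supremum norm and multiplication is bounded, with absolute constants. For $g\in\mathcal H$, let $\mathsf M(g)$ be componentwise multiplication by $g$.

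**Arrays.** An *array* is a family $\mathfrak a^\gamma\in\mathcal H$. It defines an operator $\operatorname{Op}(\mathfrak a)z=\int z_\gamma\mathfrak a^\gamma d\pi$ from $L^2(\pi)$ to $\mathcal H$. Call the array *$\delta$-small* if $\|\operatorname{Op}(\mathfrak a)\|_\infty\le\delta$ and $\|\mathfrak a_s^\gamma\|\le e_{rs}$, for some matrix $e$ whose rows and columns have Euclidean norm at most $\delta$.

By Schur's test, it suffices that $e$ have row and column sums at most $\delta$. Hence the componentwise product of a $\delta$-small and a $\delta'$-small array is $C\delta\delta'$-small.

**Lemma 6.2.** Let $\mathfrak a$ be $\delta$-small and $p\in\{2,4\}$. For scalars $g_0^\gamma$, vectors $g^\gamma\in\mathcal H$ and operators $\Theta_\gamma$,
$$\Big\|\int\mathsf M(\mathfrak a^\gamma)\mathsf M(\mathfrak a^\gamma)^*d\pi\Big\|_\infty\le C\delta^2,\tag{6.2}$$
$$\Big\|\int\mathsf M(\mathfrak a^\gamma)\Theta_\gamma\mathsf M(\mathfrak a^\gamma)^*d\pi\Big\|_p\le C\delta^2\Big(\int\|\Theta_\gamma\|_p^p\,d\pi\Big)^{1/p},\tag{6.3}$$
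$$\big\|\operatorname{Op}\big(\mathfrak a\,(g_0+g)\big)\big\|_p\le C\delta\Big(\int(|g_0^\gamma|+|g^\gamma|)^p\,d\pi\Big)^{1/p}.\tag{6.4}$$

*Proof.* The operator in (6.2) is block diagonal, and block $s$ has norm at most $C\sum_re_{rs}^2$. Inequality (6.3) is immediate for $p=1$. For $p=\infty$ it follows from (6.2) and Cauchy–Schwarz.

For $p=2$, the square of the left side of (6.4) is $\int|\mathfrak a^\gamma(g_0^\gamma+g^\gamma)|^2d\pi$, which gives the bound. For $p=\infty$, the scalar part is controlled by $\|\operatorname{Op}(\mathfrak a)\|_\infty$. The vector part is controlled by
$$\sum_s\Big\|\int z_\gamma\mathfrak a_s^\gamma g_s^\gamma d\pi\Big\|^2\le C\sum_s\Big(\sum_re_{rs}^2\Big)\int z_\gamma^2\|g_s^\gamma\|^2d\pi\le C\delta^2\sup_\gamma|g^\gamma|^2\,|z|^2 .$$
Complex interpolation completes the proof. ∎

**The interaction.** Fix $x$. Subtract from $H_k$ its affine Taylor polynomial at $W_k(x)$, multiply by a cutoff, and expand in a Fourier series. For $|z|\le1$ this gives
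$$H_k(W_k(x)+z)=\text{affine}+\sum_{\xi\in\mathbb Z^2}h_k(\xi)e^{i\xi\cdot z},\qquad|h_k(\xi)|\le C\varepsilon(1+|\xi|)^{-9}.$$
Changing three coordinates moves $W_k$ by at most $6/\sqrt n\le1$. In the complexification of $\mathcal A$, put
$$\beta_s^{k\xi}(a)=e^{i\xi\cdot u_k(s)(a-x_s)}-1=i\xi\cdot u_k(s)(a-x_s)+O(|\xi|^2/n).\tag{6.5}$$
Let $\beta^\xi:\ell^2(N\cup M)\to\mathcal H$ be the operator with columns $\beta^{k\xi}$. Use orthogonality for the linear term in (6.5), and the Hilbert–Schmidt norm for the remainder. This gives
$$\|\beta_s^{k\xi}\|\le C|\xi|n^{-1/2},\qquad\|\beta^\xi\|_\infty\le C(1+|\xi|)^2.\tag{6.6}$$
The operator into $L^2(\pi)$ with columns $\gamma\mapsto\beta_r^{k\xi}(c)$ satisfies the same bound. Define
$$A_s^\gamma=\sum_{\xi,k}h_k(\xi)\beta_r^{k\xi}(c)\,\beta_s^{k\xi},\qquad B_{st}^\gamma=\sum_{\xi,k}h_k(\xi)\beta_r^{k\xi}(c)\,\beta_s^{k\xi}\otimes\beta_t^{k\xi}.$$
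For distinct sites these are the mixed second and third differences of $H$. If $H_j$ is quadratic, its third differences vanish, and we omit $k=j$ from $B$.

Finally, put $\ell_s^\gamma=e^{A_s^\gamma}/\langle e^{A_s^\gamma}\rangle-1$ for $s\ne r$, and $\ell_r^\gamma=0$. Replacing $x_s$ by $a$ multiplies $\nu_r(dc)$ by $1+\ell_s^\gamma(a)$.

**Lemma 6.3.** (i) The array $\ell$ is $C\varepsilon$-small. We denote its bounding matrix by $(\alpha_{rs})$.

(ii) There is a symmetric array $(\alpha_{rst})$ with $\|B_{st}^\gamma\|\le\alpha_{rst}$ and $\sum_t\alpha_{rst}^2\le C\varepsilon^2/n$.

(iii) For fixed $s$ and functions $y^\gamma\in\mathcal A$ of the variable $a$,
$$\sum_t\Big\|\int B_{st}^\gamma\,y^\gamma d\pi\Big\|^2\le\frac{C\varepsilon^2}n\int\|y^\gamma\|^2d\pi .$$

*Proof.* Fix $\xi$. By (6.6), its contribution to $\operatorname{Op}(A)$ has norm at most $C\varepsilon(1+|\xi|)^{-5}$. Applying $\beta^\xi$ in the last factor, we also get
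$$\sum_s\Big\|\sum_kh_k\beta_r^{k\xi}\otimes\beta_s^{k\xi}\Big\|^2\le\frac{C\varepsilon^2}{(1+|\xi|)^{12}},\qquad\sum_t\Big\|\sum_kh_k\beta_r^{k\xi}\otimes\beta_s^{k\xi}\otimes\beta_t^{k\xi}\Big\|^2\le\frac{C\varepsilon^2}{n(1+|\xi|)^{10}}.$$
The tensor norms are symmetric in the sites and control evaluation at $c$. Summing over $\xi$ proves (ii) and shows that $A$ is $C\varepsilon$-small.

The array $A$ remains small when its entries with $s=r$ are deleted. For $s\neq r$ we have $\ell^\gamma_s=A^\gamma_s-\langle A^\gamma_s\rangle+O(\sup_c\|A^\gamma_s\|^2)$, so (i) follows from Schur's test.

For (iii), apply the following three maps in turn:

- $y\mapsto(\int\beta_r^{k\xi}(c)y^\gamma d\pi)_k$;
- multiplication by $h_k(\xi)\beta_s^{k\xi}$;
- the operator $\beta^\xi$.

The product of their norms is at most $C\varepsilon n^{-1/2}(1+|\xi|)^{-4}$, which is summable. ∎

For real $F\in C^2(\Omega)$, write $w=\nabla F$ and $Q=\nabla^2F$. Let $o_r\le\sqrt2\|w_r\|$ be the oscillation of $F$ in coordinate $r$. Put
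$$v_r=\operatorname{Cov}_r(F,x_r),\qquad\widehat v_k=\sum_rv_ru_k(r),\qquad\mathsf M_\gamma=\mathsf M(\ell^\gamma),$$
$$\mathcal O_p^p=\sum_ro_r^p,\qquad\mathcal V_p^p=\sum_{k\in N\cup M,\ k\ne j}|\widehat v_k|^p,\qquad\mathcal D_p^p=\int\|D_\gamma Q\|_p^p\,d\pi .$$

**Lemma 6.4.** We have
$$\nabla LF=(L-1)w+U_0,\qquad|U_0|\le C\varepsilon\Big\{|w|+\Big(\int|D_\gamma w|^2d\pi\Big)^{1/2}\Big\}.\tag{6.7}$$
If $H_j$ is quadratic, then also
$$\nabla^2LF=(L-2)Q+\int(\mathsf M_\gamma D_\gamma Q+D_\gamma Q\,\mathsf M_\gamma^*)\,d\pi+U,\tag{6.8}$$
where, for $p\in\{2,4\}$,
$$\|U\|_p\le C\varepsilon\big\{\|Q\|_p+\mathcal D_p+\mathcal O_p+\mathcal V_p+n^{1/p-1/2}|w|+n^{-1/2}(\|Q\|_2+\mathcal D_2)\big\}.$$

*Proof.* In $LF(x^{s\to a})$, site $s$ contributes $-w_s(a)$ modulo constants. A site $r\ne s$ contributes $\langle(1+\ell_s^\gamma)(D_\gamma F+D_\gamma w_s)\rangle$. Hence
$$U_0=\int(\ell^\gamma D_\gamma F+\mathsf M_\gamma D_\gamma w)\,d\pi,$$
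and (6.7) follows from Lemma 6.3(i) and (6.2).

Now fix $s\ne t$ and put
$$\Delta=D_\gamma F+D_\gamma w_s(a)+D_\gamma w_t(b)+D_\gamma Q_{st}(a,b).$$
For $r\ne s,t$, this is $D_\gamma F$ evaluated at $x^{s\to a,t\to b}$. At that point $\nu_r$ is multiplied by
$$\varrho=\frac{\tilde\varrho\,e^{B_{st}}}{\langle\tilde\varrho\,e^{B_{st}}\rangle},\qquad\text{where}\quad\tilde\varrho=\frac{(1+\ell_s)(1+\ell_t)}{1+\langle\ell_s\ell_t\rangle}=:1+\ell_s+\ell_t+S .$$
The sites $s$ and $t$ contribute $-2Q_{st}$ to $\nabla^2LF$. The mixed part of $\tilde\varrho\Delta$ is
$$(1+\ell_s+\ell_t)D_\gamma Q_{st}+\ell_sD_\gamma w_t+\ell_tD_\gamma w_s+S\Delta,$$
which vanishes for $r\in\{s,t\}$. So (6.8) holds with $U$ equal to the off-diagonal part of $U_1+U_2+U_3$, whose blocks are respectively
$$\int(\ell_sD_\gamma w_t+\ell_tD_\gamma w_s)\,d\pi,\qquad\int S\Delta\,d\pi,\qquad\sum_{r\ne s,t}\langle(\varrho-\tilde\varrho)\Delta\rangle .$$
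Deleting diagonal blocks at most doubles a Schatten norm.

*The term $U_1$.* Let $e^\gamma\in\mathcal H$ represent the functional $g\mapsto g_r(c)-g_r(x_r)$. Then $D_\gamma w=Qe^\gamma$ and $\|\operatorname{Op}(e)\|_\infty\le\sqrt2$. The operator $U_1$ is $\operatorname{Op}(\ell)\operatorname{Op}(e)^*Q$ plus its adjoint, so $\|U_1\|_p\le C\varepsilon\|Q\|_p$. By (6.1) we also have
$$\int|D_\gamma w|^pd\pi\le C\|Q\|_p^p.\tag{6.9}$$

*The term $U_2$.* Expand the denominator of $\tilde\varrho$ in a geometric series. Then $S$ is the average over $c_1,c_2,\dots$ of $\sum_{m\ge0}(-1)^m\mathfrak a_s^{(m)}\mathfrak a_t^{(m)}$, where
$$\mathfrak a^{(0)}=\ell,\qquad\mathfrak a^{(m)}=(1+\ell^{(r,c)})\prod_{i=1}^m\ell^{(r,c_i)}\quad(m\ge1).$$
The array $\mathfrak a=\mathfrak a^{(m)}$ is $(C\varepsilon)^{\max(m,1)}$-small. Up to sign, its contribution to $U_2$ is
$$\operatorname{Op}\big(\mathfrak a(DF+Dw)\big)\operatorname{Op}(\mathfrak a)^*+\operatorname{Op}(\mathfrak a)\operatorname{Op}(\mathfrak a\,Dw)^*+\int\mathsf M(\mathfrak a^\gamma)D_\gamma Q\,\mathsf M(\mathfrak a^\gamma)^*d\pi .$$
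Lemma 6.2 and (6.9) give $\|U_2\|_p\le C\varepsilon(\mathcal O_p+\|Q\|_p+\mathcal D_p)$.

*The term $U_3$.* Expanding in $B_{st}$ gives
$$\langle(\varrho-\tilde\varrho)\Delta\rangle=\langle B_{st}\,y\rangle+O\big(\alpha_{rst}^2\langle\|\Delta\|\rangle\big),\qquad y=\tilde\varrho\,(\Delta-\langle\tilde\varrho\Delta\rangle).$$
Split $y=y_0+y_s(a)+y_t(b)+y_{st}(a,b)$. Here $y_0=D_\gamma F-\langle D_\gamma F\rangle$. Setting $b=x_t$ shows that $y_s$ does not depend on $t$.

Write $q_{rs}=\|Q_{rs}\|_2$ and $d_{rst}=\langle\|D_\gamma Q_{st}\|_2^2\rangle^{1/2}$. Since $\|S\|\le C\alpha_{rs}\alpha_{rt}$,
$$\|y_s\|\le C(\alpha_{rs}o_r+q_{rs}),\qquad\langle\|y_{st}\|\rangle+\alpha_{rst}\langle\|\Delta\|\rangle\le Cz_{rst},$$
where
$$z_{rst}=(\alpha_{rs}\alpha_{rt}+\alpha_{rst})o_r+(\alpha_{rs}+\alpha_{rst})q_{rt}+(\alpha_{rt}+\alpha_{rst})q_{rs}+d_{rst}.$$
Put $\mathcal R=|w|+\|Q\|_2+\mathcal D_2$. By Lemma 6.3,
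$$\sum_{r,s,t}z_{rst}^2+\sum_s\int\|y_s\|^2d\pi\le C\mathcal R^2.$$
Each of the following three contributions has Hilbert–Schmidt norm at most $C\varepsilon n^{-1/2}\mathcal R$.

1. The remainder together with the part containing $y_{st}$. Its blocks are bounded by $C\sum_r\alpha_{rst}z_{rst}$. Apply Cauchy–Schwarz in $r$ and Lemma 6.3(ii).
2. The cost of adding the terms $r=s$ and $r=t$ to the other parts. For $r=s$ the blocks are bounded by $C\alpha_{sst}(o_s+q_{st})$, so Lemma 6.3(ii) applies. The case $r=t$ is symmetric.
3. The parts containing $y_s$ and $y_t$, now summed over all $r$. Apply Lemma 6.3(iii).

What remains is
$$\sum_\xi\sum_{k\ne j}h_k(\xi)\,\omega_k(\xi)\,\beta^{k\xi}\otimes\beta^{k\xi},\qquad\omega_k(\xi)=\int\beta_r^{k\xi}(c)\,y_0\,d\pi .$$
By (6.5) and $\sum_ro_r\le C\sqrt n\,|w|$, we have $\omega_k(\xi)=i\xi\cdot\widehat v_k+O(|\xi|^2n^{-1/2}|w|)$. For each $\xi$, the operator is a diagonal matrix multiplied on both sides by $\beta^\xi$. By (6.6), the total $p$-norm is at most
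$$C\varepsilon\sum_\xi(1+|\xi|)^{-3}\big(\mathcal V_p+n^{1/p-1/2}|w|\big).$$
The series converges, which proves the lemma. ∎

**Lemma 6.5.** Let $\Xi$ be a bounded function on $\Omega$, with values in a Hilbert space ($p=2$) or in the self-adjoint Schatten 4-class on $\mathcal H$ ($p=4$). Suppose that $(m-L)\Xi=U+U'$ with $m\in\{1,2\}$, and that
$$\|U\|\le\mathfrak s+C\varepsilon\Big\{\|\Xi\|+\Big(\int\|D_\gamma\Xi\|^pd\pi\Big)^{1/p}\Big\}$$
for some function $\mathfrak s\ge0$. Here $U'=0$ if $p=2$, and $U'=\int(\mathsf M_\gamma D_\gamma\Xi+D_\gamma\Xi\,\mathsf M_\gamma^*)\,d\pi$ if $p=4$. Then, for small $\varepsilon$,
$$\mathbb E\|\Xi\|^4+\mathbb E\int\|D_\gamma\Xi\|^4d\pi\le C\,\mathbb E\mathfrak s^4 .$$

*Proof.* Let $\Psi=\|\cdot\|^4$. For $p=4$,
$$\Psi(\Xi+\Theta)-\Psi(\Xi)-\Psi'(\Xi)\Theta=\|\Xi\Theta+\Theta\Xi+\Theta^2\|_2^2+2\|\Theta\Xi\|_2^2\ge\max\big\{2\|\Theta\Xi\|_2^2,\ \tfrac13\|\Theta\|_4^4\big\}.$$
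For $p=2$, the same difference equals $(2\Xi\cdot\Theta+|\Theta|^2)^2+2|\Xi|^2|\Theta|^2$. This is at least $\max\{2|\Xi|^2|\Theta|^2,\frac13|\Theta|^4\}$.

Let $\mathcal B$ be the $\pi$-integral of this difference at $\Theta=D_\gamma\Xi$. Since $\mathbb EL\Psi(\Xi)=0$,
$$\mathbb E[4m\Psi+\mathcal B]=\mathbb E\,\Psi'(\Xi)(U+U').$$
For $p=4$ we have $|\operatorname{tr}\Xi^3\mathsf M_\gamma\Theta|\le\|\Xi^2\mathsf M_\gamma\|_2\|\Theta\Xi\|_2$. By (6.2), $\int\|\Xi^2\mathsf M_\gamma\|_2^2d\pi\le C\varepsilon^2\Psi$. So in both cases the integrand on the right is at most
$$4\Psi^{3/4}\mathfrak s+C\varepsilon\big(\Psi+\Psi^{1/2}\mathcal B^{1/2}+\Psi^{3/4}\mathcal B^{1/4}\big).$$
Young's inequality gives $\mathbb E[\Psi+\mathcal B]\le C\,\mathbb E\mathfrak s^4$. ∎

*Proof of Proposition 6.1.* **Step 1: a Poincaré inequality.** Let $G\in C^2(\Omega)$ be centred and $-LF=G$. By (6.7) and Lemma 6.5, $\mathbb E|\nabla F|^4\le C\,\mathbb E|\nabla G|^4$. Also
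$$\mathbb EG^4=\sum_r\mathbb E\operatorname{Cov}_r(F,G^3)\le C\,\mathbb E\big[|\nabla F|\,|\nabla G|\,G^2\big].$$
By Hölder's inequality, every $G\in C^2(\Omega)$ therefore satisfies
$$\mathbb E|G-\mathbb EG|^4\le C\,\mathbb E|\nabla G|^4.\tag{6.10}$$

**Step 2: part (a).** By (6.10), $\mathbb E|W_k|^4\le C$ for $k\in N$. For $G=\sum_k\delta_k|W_k|^2$, orthogonality gives $|\nabla G|^2\le C\sum_k\delta_k^2(1+|W_k|^2)$. The variance bound now follows from (6.10).

From here on, let $G$ be $\operatorname{Re}W_j$ or $\operatorname{Im}W_j$. Its gradient is constant and bounded, so (6.7) and (6.10) give $\mathbb E(LG)^2\le C$. Adding the two identities for $-\mathbb E[G\,LG]$ yields
$$\frac1n\sum_r\mathbb E\operatorname{Var}_r(x_r)\le C(\mathbb E|W_j|^2)^{1/2}.$$
Since $H_k$ is radial, $|\nabla H_k(z)|\le C|z|$. Hence $\sum_r(\partial_rH)^2\le Cn$, and also $|\partial_r^2H|\le C$. So for at least half of the sites, $d\nu_r/d\mu$ is bounded below by an absolute constant. The left side is therefore at least $c_0\operatorname{Var}\mu$.

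**Step 3: first bounds on the Hessian.** Assume the hypothesis of (b), and let $-LF=G$. Then $\nabla^2G=0$ and $\mathbb E|w|^4\le C$.

Apply Lemma 6.5 to (6.8) with $p=2$. By (6.2), the integral in (6.8) has Hilbert–Schmidt norm at most $C\varepsilon\mathcal D_2$, so it can be included in $U$. Also $\mathcal O_2+\mathcal V_2\le C|w|$. Since $\pi$ has mass $n$, we obtain
$$\mathbb E\|Q\|_2^4\le C,\qquad\mathbb E\mathcal D_2^4\le n\,\mathbb E\int\|D_\gamma Q\|_2^4d\pi\le Cn .$$
Now apply Lemma 6.5 with $p=4$:
$$\mathbb E\|Q\|_4^4\le C\varepsilon^4\,\mathbb E[\mathcal O_4^4+\mathcal V_4^4]+C/n.\tag{6.11}$$

**Step 4: translation invariance closes the estimate.** The complex solution of $-LF=W_j$ transforms under translations as $W_j$ does.

For an interval $K=[a,b]\subset[-1,1]$, put $G_{r,K}=F(x^{r\to b})-F(x^{r\to a})$. For the complex solution, $\mathbb EG_{r,K}$ is a constant multiple of $e^{-i\lambda_j\cdot r}$. For each real part we have $\sum_rG_{r,K}^2\le|K|\,|w|^2$. Hence $|\mathbb EG_{r,K}|^2\le C|K|/n$.

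The gradients $\nabla G_{r,K}$, $r\in T$, are the images under $Q$ of orthogonal vectors of norm $|K|^{1/2}$. By (6.10) and (6.1),
$$\sum_r\mathbb EG_{r,K}^4\le C|K|^2\big(\mathbb E\|Q\|_4^4+1/n\big).$$
Dyadic chaining gives $o_r\le2\sum_{l\ge0}\max_K|G_{r,K}|$, where the maximum is over the $2^l$ dyadic intervals of level $l$. Minkowski's inequality and $\sum_l2^{-l/4}<\infty$ then give
$$\mathbb E\mathcal O_4^4\le C\,\mathbb E\|Q\|_4^4+C/n.\tag{6.12}$$

Next put
$$g_0^\gamma=F(x^{r\to c})-F(x^{r\to c_1}),\qquad g^\gamma=Q(e^{(r,c)}-e^{(r,c_1)}),\qquad\mathfrak a=(1+\ell^{(r,c)})(1+\ell^{(r,c_1)})-1 .$$
The average of $\frac12(c-c_1)g_0^\gamma$ over $c,c_1$ is $v_r$. The average of
$$\tfrac12(c-c_1)\{g^\gamma+\mathfrak a^\gamma(g_0^\gamma+g^\gamma)\}$$
is $\nabla v_r$. By (6.4) and (6.9), the operator with columns $\nabla v_r$ has 4-norm at most $C(\|Q\|_4+\mathcal O_4)$. Apply (6.10), then (6.1) in the Fourier basis, and then (6.12):
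$$\sum_{k\in N\cup M}\mathbb E|\widehat v_k-\mathbb E\widehat v_k|^4\le C\,\mathbb E\|Q\|_4^4+C/n.\tag{6.13}$$

By translation invariance, $\mathbb Ev_r$ is a linear combination of $\cos\lambda_j\cdot r$ and $\sin\lambda_j\cdot r$. Hence $\mathbb E\widehat v_k=0$ for $k\ne j$, and (6.13) bounds $\mathbb E\mathcal V_4^4$. For small $\varepsilon$, inequalities (6.11)–(6.13) give
$$\mathbb E\|Q\|_4^4\le C/n,\qquad\mathbb E|\widehat v_j-\mathbb E\widehat v_j|^4\le C/n.\tag{6.14}$$

**Step 5: Stein's identity.** Adding $t|z|^2$ to $H_j$ preserves admissibility for $0\le t\le\varepsilon_0/4$. By (a), the derivative of $\log\mathbb Ee^{t|W_j|^2}$ is bounded on this range. So $\mathbb Ee^{4\eta|W_j|^2}+\mathbb Ee^{\eta|\zeta|^2}\le C$ for small $\eta$.

Let $g$ have first and second derivatives bounded by $e^{\eta|z|^2}$. Taylor's formula in coordinate $r$, followed by (6.14), gives
$$\mathbb E[G\,g(W_j)]=\sum_r\mathbb E\operatorname{Cov}_r(F,g(W_j))=\mathbb E[\widehat v_j\cdot\nabla g(W_j)]+O(n^{-1/2})=\mathbb E\widehat v_j\cdot\mathbb E\nabla g(W_j)+O(n^{-1/4}).$$
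For linear $g$ there is no error. So $\mathbb E\widehat v_j$ is the corresponding row of the covariance matrix of $W_j$, which is also that of $\zeta$.

Differentiate $\mathbb E\Phi(\sqrt t\,W_j+\sqrt{1-t}\,\zeta)$ in $t$, with $\zeta$ independent of $W_j$. Apply the identity above in $W_j$ and Gaussian integration by parts in $\zeta$. The main terms cancel, and the derivative is $O(n^{-1/4})$ uniformly in $t\in(0,1)$. Integrating proves (b). ∎

### 6.2 Proof of Theorem 4.1 with a lemma

From now on constants may depend on the field. Let $\mathbb P_\varphi\propto e^{\sum_k\varphi_k(Y_k)}\mathbb P^\circ$.

**Lemma 6.6.** There is $\varepsilon_1>0$ such that the following holds whenever $\max_k\|\varphi_k\|\le\varepsilon_1$.

(a) For each $j\in N$ there is $v\in[c_0,C]$ such that, for all $\chi$,
$$\Big|\mathbb E_\varphi\chi(Y_j)-\frac{\mathbb E[\chi(v\mathcal E)e^{\varphi_j(v\mathcal E)}]}{\mathbb E\,e^{\varphi_j(v\mathcal E)}}\Big|\le C\|\chi\|n^{-1/4}.$$

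(b) If every $\varphi_k$ is linear, then $\operatorname{Var}_\varphi\sum_k\delta_kY_k\le C|\delta|^2$.

*Proof.* The variables $\widehat\Gamma_k$, $k\in N$, are independent standard circular Gaussians. Integrating out $\widehat\Gamma_k$ replaces $\varphi_k(Y_k)$ by $\tilde\varphi_k(W_k)$, where
$$\tilde\varphi_k(z)=\log\mathbb E\exp\varphi_k\big(|\widehat\kappa_kz+\sigma\widehat\Gamma_k|^2/f_k\big).$$
This function is radial, and its derivatives of orders $2,\dots,9$ are $O(\varepsilon_1)$. For $\sigma=0$ this is immediate. For $\sigma>0$, write $\varphi_k(y)=\theta y+b(y)$ with $|\theta|+\sup|b|\le\varepsilon_1$, and complete the square. Then $\tilde\varphi_k$ is a constant, plus an $O(\varepsilon_1)$ multiple of $|z|^2$, plus $\log(1+\tilde b)$. Here $\tilde b$ is a Gaussian smoothing of $e^b-1$ with variance bounded below, so its derivatives are $O(\varepsilon_1)$.

The Markov interaction equals $\frac12\sum_{k\in T}\widehat J_k|W_k|^2$, with $|\widehat J_k|\le\varepsilon_0/4$. Hence, after $\varphi_j$ is deleted, the law of $X$ satisfies Proposition 6.1(b). Apply that result to
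$$\Phi(z)=\mathbb E\,(\chi e^{\varphi_j})\big(|\widehat\kappa_jz+\sigma\widehat\Gamma_j|^2/f_j\big)$$
and to the same function with $\chi=1$. For small $\varepsilon_1$, derivatives up to order three are bounded by $C\|\chi\|e^{\eta|z|^2}$. When $\sigma>0$, this follows by differentiating the Gaussian density.

The variable $|\widehat\kappa_j\zeta+\sigma\widehat\Gamma_j|^2/f_j$ is exponential. Its mean $v$ lies in $[c_0,C]$ by Proposition 6.1(a), (3.1) and Assumption P.3. The denominators are bounded below by Jensen's inequality, and (a) follows.

Under a linear tilt, the $Z_k$ are independent Gaussians given $X$. The conditional mean of $Y_k$ is affine in $|W_k|^2$ with bounded coefficients. Its conditional variance is at most $C(1+|W_k|^2)$. So (b) follows from Proposition 6.1(a). ∎

*Proof of Theorem 4.1.* By Lemma 6.6(a), the $m_k$ are bounded above and away from zero. For $0\le\tau\le1$, put
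$$\varphi_k^\tau(y)=\tau\varphi_k(y)-a(\tau\varphi_k)(y-1)-\Lambda(\tau\varphi_k).$$
Then $\varphi_k^0=0$ and $\varphi_k^1=\varphi_k-\log\mathbb Ee^{\varphi_k(\mathcal E)}$. Implicit differentiation gives $\|\varphi_k^\tau\|+\|\partial_\tau\varphi_k^\tau\|\le C\varepsilon$.

For every $\tau$, the function $q_k^\tau(y)=e^{\varphi_k^\tau(y)-y}$ is a probability density with mean one. Differentiating these two identities gives
$$\int\partial_\tau\varphi_k^\tau\,q_k^\tau\,dy=\int y\,\partial_\tau\varphi_k^\tau\,q_k^\tau\,dy=0.\tag{6.15}$$
Define
$$\mathcal F(\tau,\theta)=\log\mathbb E_\vartheta\exp\sum_k\{\varphi_k^\tau(Y_k')+\theta_k(Y_k'-1)\}.$$
We must bound $\mathcal F(1,\theta)$. We work in a small cube of values of $\theta$, whose size is fixed independently of $\varepsilon$. There, Jensen's inequality and Lemma 6.6(b) give
$$0\le\mathcal F(0,\theta)\le C|\theta|^2.\tag{6.16}$$

By Lemma 6.6(a), the tilted law of $Y_k'$ is approximated by a density proportional to $q_k^\tau(y)e^{-by}$, for some $b=b_k\in[-1+c_0,C]$. Let $m(b)$ and $h(b)$ be the means of $y$ and $\partial_\tau\varphi_k^\tau$ under this density. Then
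$$\partial_{\theta_k}\mathcal F=m(b_k)-1+O(n^{-1/4}),\qquad\partial_\tau\mathcal F=\sum_kh(b_k)+O(n^{3/4}).$$
On this range of $b$, the densities have bounded moments and variance bounded below. So $|m(b)-1|\ge c_0|b|$ and $|h''|\le C\varepsilon$. By (6.15), $h(0)=h'(0)=0$. Therefore $|h(b)|\le C\varepsilon(m(b)-1)^2$, and
$$|\partial_\tau\mathcal F|\le C_1\varepsilon|\nabla_\theta\mathcal F|^2+Cn^{3/4},\qquad\max_k|\partial_{\theta_k}\mathcal F|\le C.\tag{6.17}$$

Solve $\dot\theta=\pm2C_1\varepsilon\nabla_\theta\mathcal F$ backwards from $\theta(1)=\theta$. Each coordinate moves by $O(\varepsilon)$, so the solution stays in the cube.

With the plus sign, $\frac d{d\tau}\mathcal F(\tau,\theta(\tau))\ge-Cn^{3/4}$. Together with (6.16), this gives the lower bound.

With the minus sign, put $\mathcal G=\int_0^1|\nabla_\theta\mathcal F|^2d\tau$. Then $|\theta(0)|^2\le2|\theta|^2+8C_1^2\varepsilon^2\mathcal G$, and
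$$\mathcal F(1,\theta)\le C|\theta(0)|^2-C_1\varepsilon\mathcal G+Cn^{3/4}\le2C|\theta|^2+Cn^{3/4}$$
for small $\varepsilon$. ∎

### 6.3 Proof of Corollary 4.2

Map $\vartheta$ to the vector with coordinates $a(\varphi_k(m_k\,\cdot))/m_k$, where $m_k=m_k(\vartheta)$. This map is continuous. Since the $m_k$ are bounded above and below, it sends $[-C\varepsilon',C\varepsilon']^N$ into itself for suitable $C$ and small $\varepsilon'$. Brouwer's theorem gives a fixed point, which is the balance condition. Now apply Theorem 4.1 to the balanced functions, with $\theta=0$. ∎

### 6.4 Proof of Theorem 5.1

For (a) it suffices to treat continuous $\psi$. This is automatic for $\sigma=0$. For $\sigma>0$, sandwich $\psi$ between its upper and lower Lipschitz envelopes. These have the same bound and converge to $\psi$ almost everywhere, and $\Lambda$ is continuous under such convergence.

**Step 1: reduction to the periodic model.** Only $o(n)$ interactions cross the boundary of $T$. So the laws of $(X_t,\Gamma_t)_{t\in T}$ under $\mathbb P$ and $\mathbb P^\circ$ have mutual densities at most $e^{o(n)}$. Since $X$ is bounded and $\kappa$ is summable, making the filter periodic changes $V$ by $o(\sqrt n)$ in Euclidean norm, uniformly over configurations.

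Theorem 4.1 with constant $\theta$ gives
$$\mathbb P^\circ(|Y|_1>L_0n)\le e^{-c_0(L_0-C)n}.\tag{6.18}$$
The same bound holds under every small balanced tilt. Since $|S_T(\psi)|\le\varepsilon_*n$, we may fix a large $L_0$ and discard this event.

Let $K_{kl}=p_{k-l}+p_{k+l}$ for $k,l\in N$. This matrix is symmetric and nonnegative. Its row sums are at most one and tend to one uniformly. On $\{|Y|_1\le L_0n\}$, Parseval's identity, (3.1) and Assumption K.1 give
$$\sum_k\big|I(k)/f_k-Y_k\big|+\sum_k\big|(2\pi)^d\widehat f_T(\lambda_k)/f_k-(KY)_k\big|=o(n).\tag{6.19}$$

**Step 2: profiles of the estimator.** Fix $\eta'>0$. For $g\in[0,\infty)^N$, put
$$\mathcal C_g=\{|Y|_1\le L_0n,\ |KY-g|_1\le\eta'n\}.$$
We claim that $e^{o(n)}$ such events cover $\{|Y|_1\le L_0n\}$.

Extend $Y$ evenly to $T$, with zeros on $M$. Divide $T$ into boxes with sides between $m$ and $2m$, and move the mass of each box to one corner. By Assumption K.2, this changes $p*Y$ by $o(n)$ in $\ell^1$. The new vectors lie in an $\ell^1$ ball of radius $2L_0n$ and dimension at most $n/m^d$. This ball has an $\eta'n/2$-net of size at most $(CL_0/\eta')^{n/m^d}$. Since $m$ is arbitrary, the claim follows.

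Let $\bar g_k$ be $g_k$ clipped to $[\frac12,2]$. Put
$$\omega_k=\min\{|g_k-1|,|g_k-1|^2\},\qquad\omega(g)=\sum_k\omega_k .$$
Let $\mathrm{err}$ denote any deterministic term, uniform in $g$, with $\lim_{\eta'\to0}\limsup_T|\mathrm{err}|/n=0$. On $\mathcal C_g$,
$$\Big|S_T(\psi)-\sum_k\psi(Y_k/\bar g_k)\Big|\le8\varepsilon_*\omega(g)+\mathrm{err}.\tag{6.20}$$
To see this, discard three sets of indices:

- at most $4\omega(g)$ indices with $g_k\ne\bar g_k$;
- at most $L_0n/L'$ indices with $Y_k>L'$;
- at most $\sqrt{\eta'}n+o(n)$ indices where $|(KY)_k-g_k|$, or an error in (6.19), exceeds $\sqrt{\eta'}$.

On the remaining indices use uniform continuity of $\psi$ on compact sets. Then let $L'\to\infty$.

**Step 3: rescaling the test function.** Write $a=a(\psi)$ and $\psi_u=\psi(\cdot/u)$ for $u\in[\frac12,2]$. The function $l(s)=\log\int se^{\psi(y)-sy}dy$ has first and second derivatives $O(\varepsilon_*)$ on $[\frac14,4]$. A change of variables gives
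$$\Lambda(\psi_u)=\min_b\{b-\log(1+b)+l(u(1+b))\}.$$
Differentiation yields $\frac d{du}a(\psi_u)=O(\varepsilon_*)$ and $\frac d{du}\Lambda(\psi_u)=-a(\psi_u)/u$. With $a_k=a(\psi_{\bar g_k})$, it follows that
$$(a_k-a)^2\le C\varepsilon_*^2\omega_k,\qquad\Lambda(\psi_{\bar g_k})+a(g_k-1)\le\Lambda(\psi)+C\varepsilon_*\omega_k.\tag{6.21}$$

**Step 4: the upper bound.** Fix a small $\delta>0$. Let $z_k$ be $\delta$ times the value of $g_k-1$ clipped to $[-1,1]$. Then $z\cdot(g-1)=\delta\omega(g)$ and $|Kz|^2\le\delta^2\omega(g)$. On $\mathcal C_g$,
$$|(Kz)\cdot(Y-1)-\delta\omega(g)|+\Big|\sum_k(Y_k-g_k)\Big|\le\mathrm{err}.\tag{6.22}$$

The functions $\varphi_k(y)=\psi(y/\bar g_k)-a_k(y-1)$ are balanced, and $\log\mathbb Ee^{\varphi_k(\mathcal E)}=\Lambda(\psi_{\bar g_k})$. Put $\theta_k=a_k-a+(Kz)_k$. By (6.20) and (6.22), on $\mathcal C_g$ we have
$$S_T(\psi)\le\sum_k\{\varphi_k(Y_k)+\theta_k(Y_k-1)\}+a\sum_k(g_k-1)+(8\varepsilon_*-\delta)\omega(g)+\mathrm{err}.$$
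Theorem 4.1 with $\vartheta=0$, together with (6.21), gives
$$\log\mathbb E[e^{S_T(\psi)};\mathcal C_g]\le|N|\Lambda(\psi)+(C\varepsilon_*+C\delta^2-\delta)\omega(g)+\mathrm{err}.$$
Choose $\delta$, and then $\varepsilon_*$, so that the coefficient of $\omega(g)$ is at most $-\delta/2$. Sum over the $e^{o(n)}$ profiles and let $\eta'\to0$.

**Step 5: the lower bound.** Tilt every frequency by the balanced function $\varphi(y)=\psi(y)-a(y-1)$. By (6.22) and Theorem 4.1 with $\theta=Kz$,
$$\mathbb P_\varphi(\mathcal C_g)\le\exp\{-\delta\omega(g)/2+\mathrm{err}\}.$$
Also $|g-1|_1\le\omega(g)+\sqrt{n\omega(g)}$. A union bound and (6.18) show that $|KY-1|_1/n\to0$ in $\mathbb P_\varphi$-probability. So $\mathbb P_\varphi(\mathcal C_1)\to1$ for the constant profile $g=1$ and each $\eta'>0$.

On $\mathcal C_1$ we have $S_T(\psi)\ge\sum_k\varphi(Y_k)-\mathrm{err}$. The lower bound in Theorem 4.1 now gives
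$$\log\mathbb Ee^{S_T(\psi)}\ge|N|\Lambda(\psi)+\log\mathbb P_\varphi(\mathcal C_1)-\mathrm{err}.$$
This proves (a).

**Step 6: part (b).** The function $t\mapsto\Lambda(t\cdot\boldsymbol\psi)$ is smooth near zero. Its Hessian at zero is the covariance of $\boldsymbol\psi(\mathcal E)$ after linear regression on $\mathcal E$, which is positive definite. Its gradient therefore maps a small ball onto a neighbourhood of $\mathbb E\boldsymbol\psi(\mathcal E)$. If $z$ is the gradient at $t$, then (2.1) gives $\mathcal I(z)=t\cdot z-\Lambda(t\cdot\boldsymbol\psi)$.

We now use the Gärtner–Ellis argument [10, Section 2.3] locally. By (a), Chernoff's inequality with parameter $t$ gives the upper bound for small balls around $z$. Under the law tilted by $e^{t\cdot S_T(\boldsymbol\psi)}$, part (a) and differentiability at $t$ give $S_T(\boldsymbol\psi)/|N|\to z$ in probability. This gives the matching lower bound. A finite covering, inside a slightly smaller neighbourhood, completes the proof. ∎

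### 6.5 Proof of Corollary 5.2

Put $F(x)=1-e^{-x}$ and $\psi_x=\mathbf 1_{[0,x]}-F(x)$. Let $r_x^\pm(\delta)$ be the infimum of $\mathrm{KL}(\rho)$ over $\rho\in\mathcal P_1$ with $\pm\int\psi_xd\rho\ge\delta$. The infimum in the corollary is $r(\delta)=\inf_{x,\pm}r_x^\pm(\delta)$. By (2.1),
$$\tilde r_x^\pm(\delta):=\sup_{0\le t\le\varepsilon_*}\{t\delta-\Lambda(\pm t\psi_x)\}\le r_x^\pm(\delta).$$

The second derivative of $t\mapsto\Lambda(t\psi_x)$ at zero is $F(x)(1-F(x))-x^2e^{-2x}$, which is positive for $x>0$. So for $x$ in a compact interval $\mathcal J\subset(0,\infty)$ and small $\delta$, the supremum is attained in the interior. There $\tilde r_x^\pm=r_x^\pm$, and this quantity is continuous in $(x,\delta)$. In particular, $r_1^+(\delta)\le C_2\delta^2$ for small $\delta$.

Taking $a=0$ in (2.1) gives $\Lambda(\pm t\psi_x)\le t^2F(x)(1-F(x))$ for $0\le t\le1$. Choose $\mathcal J\ni1$ so that $F(1-F)\le1/(8C_2)$ outside $\mathcal J$. The choice $t=4C_2\delta$ then gives $\tilde r_x^\pm(\delta)\ge2C_2\delta^2$ outside $\mathcal J$. Hence, for small $\delta$,
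$$r(\delta)=\min_{x\in\mathcal J,\pm}r_x^\pm(\delta)=\inf_{x,\pm}\tilde r_x^\pm(\delta),$$
and $r$ is continuous.

For any $\eta'>0$, monotonicity provides a finite grid on which $D_T\le\max_x|S_T(\psi_x)|/|N|+\eta'$. Theorem 5.1(a) and Chernoff's inequality bound the upper limit by $-r(\delta-\eta')$. The tilting argument of Step 6, applied at the minimizing $x$ and sign for $\delta+\eta'$, bounds the lower limit by $-r(\delta+\eta')$. Let $\eta'\to0$. ∎
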